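\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\dual}[2]{\langle #1,#2\rangle}

\title{The Long Barzilai-Borwein Step-Size Rule Can Diverge on Quadratics under Every Non-Hilbertian Renorming of an Infinite-Dimensional Hilbert Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Hilbert space, the Barzilai-Borwein (BB) method without line search converges for every quadratic function with a bounded, uniformly positive Hessian. The method is defined for any equivalent norm once the Riesz isomorphism is replaced by the duality mapping. We prove that, in infinite dimensions, the convergence theorem extends to no norm which is not induced by an inner product. For each such norm there is a uniformly convex quadratic function for which a sequence generated by the long BB rule diverges geometrically, starting arbitrarily close to the minimizer. If the norm is strictly convex, this sequence is determined by its initial iterates. Divergent examples also exist on all sufficiently fine conforming discretizations of any infinite-dimensional non-Hilbert Banach space, such as $L^p$ and $W^{1,p}$ with $1<p<\infty$, $p\ne2$. Convergence does persist for condition numbers below two, and for planes whose duality mapping is a small Lipschitz perturbation of the identity.
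\end{abstract}

\section{Introduction}

The gradient method of Barzilai and Borwein \cite{BB} chooses its step-size from the curvature observed in the preceding step. It may increase the objective by a large factor, and yet it needs no safeguard on strictly convex quadratic problems. In $\R^n$, convergence was proved by Raydan \cite{Ra}, and an R-linear rate by Dai and Liao \cite{DL}. Azmi and Kunisch \cite{AK} obtained R-linear convergence in arbitrary Hilbert spaces and derived from it a local convergence theorem and a mesh independence principle. The rate is by now well understood. For condition number $\kappa$, Li and Sun \cite{LS} proved the factor $1-1/\kappa$ in $\R^n$. Yang and Yuan \cite{YY} showed that $(\kappa-1)/(\kappa+1)$ is the sharp worst-case factor for either fixed rule, also in Hilbert spaces. Li, Jiang, and Hong \cite{LJH} found open sets of problems without superlinear convergence.

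All of these results use an inner product, and their proofs rest on the spectral theorem. We ask whether the inner product is needed for convergence itself. In function spaces the choice of the norm is part of the design of a gradient method, and steepest descent with respect to non-Hilbert norms is an established technique, see e.g.\ \cite{Bon}. We therefore consider
\begin{equation}\label{QP}\tag{QP}
\min_{u\in X}\F(u):=\tfrac12\dual{\A u}{u}-\dual{b}{u},
\end{equation}
where $X$ is a real Banach space with dual $X'$, and $b\in X'$. The operator $\A$ belongs to the set $\PP(X)$ of bounded symmetric operators $X\to X'$ for which
\[
\delta_{\inf}:=\inf_{\|u\|=1}\dual{\A u}{u}>0 .
\]
We denote the corresponding supremum by $\delta_{\sup}$, and put $\kappa:=\delta_{\sup}/\delta_{\inf}$ and $u^*:=\A^{-1}b$. The set $\PP(X)$ is nonempty exactly if $X$ is isomorphic to a Hilbert space. Hence these are the Banach spaces in which the hypotheses of \cite{AK} can be posed. The same restriction applies to strongly convex functions with Lipschitz derivative \cite{BW}.

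We call $(x,f)\in X\times X'$ a \emph{dual pair} if $\dual fx=\|x\|^2=\|f\|^2$, and a \emph{unit pair} if this value is one. Dual pairs form the graph of the duality mapping, which is the subdifferential of $\frac12\|\cdot\|^2$. This graph is monotone and invariant under multiplication by real numbers. A \emph{gradient} at $u_k$ is a vector $\mathcal G_k$ such that $(\mathcal G_k,\F'(u_k))$ is a dual pair. It exists by reflexivity, and it is unique if $X$ is strictly convex. With $\mathcal S_{k-1}:=u_k-u_{k-1}$ and $\mathcal Y_{k-1}:=\F'(u_k)-\F'(u_{k-1})$, the long and the short rule are
\begin{equation}\label{rules}
\alpha_k^{BB1}:=\frac{\dual{\mathcal Y_{k-1}}{\mathcal S_{k-1}}}{\|\mathcal S_{k-1}\|^2},\qquad
\alpha_k^{BB2}:=\frac{\|\mathcal Y_{k-1}\|^2}{\dual{\mathcal Y_{k-1}}{\mathcal S_{k-1}}}.
\end{equation}

\begin{algo}\label{alg}
Let $u_0\ne u_1$ be given. For $k=1,2,\dots$, stop if $\F'(u_k)=0$. Otherwise take a gradient $\mathcal G_k$ and $\alpha_k\in\{\alpha_k^{BB1},\alpha_k^{BB2}\}$, and set $u_{k+1}=u_k-\alpha_k^{-1}\mathcal G_k$.
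\end{algo}

In a Hilbert space this is the algorithm of \cite{AK}. If the first rule is always used, we speak of a \emph{BB1 sequence}.

Our main result, Theorem \ref{main}, concerns infinite-dimensional spaces isomorphic to a Hilbert space. It states that Algorithm \ref{alg} converges for all problems \eqref{QP} only if the norm is induced by an inner product. For every other norm, however smooth and however close to a Hilbert norm, some problem has a BB1 sequence whose error is multiplied every five steps by a fixed number of modulus greater than one. Thus neither the global nor the local theorem of \cite{AK} extends to any of these spaces. Theorem \ref{disc} carries the divergence over to fine discretizations. Theorems \ref{small} and \ref{plane} show that some ill-conditioning and some assumption on the dimension are needed. The divergence results concern the long rule, and we do not decide the corresponding question for the short rule alone.

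For a nonquadratic strongly convex function, a cycle of the BB method was given by Burdakov, Dai, and Huang \cite{BDH}. The dynamics of non-Euclidean gradient descent with a constant step-size is studied by Zaika and Shumaylov \cite{ZS}. We know of no earlier divergence result for \eqref{rules} on \eqref{QP}. Our proof borrows several ideas. Prescribing a periodic pattern of iterates and fitting the objective afterwards is the approach of the counterexamples of Powell \cite{Po} and Dai \cite{Dai} for other methods. Symmetry properties of the duality mapping are classical criteria for inner products \cite{Am}. We also use the theorems of Dvoretzky and Milman \cite{Mi,MS}, and Minty's parametrization of monotone graphs \cite{Minty}.

Section 2 contains the convergence analysis. Section 3 treats discretizations, and Section 4 gives examples in function spaces. One perturbation argument is deferred to the appendix.

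\section{Convergence Analysis}

\subsection{General Spaces}

For $\kappa<2$ the inner product is not needed. The following counterpart of \cite[Theorem 1]{AK} is obtained from the usual descent estimate.

\begin{theorem}\label{small}
Let $\A\in\PP(X)$ and $\kappa<2$. Then the iterates of Algorithm \ref{alg} satisfy
\[
\F(u_{k+1})-\F(u^*)\le(\kappa-1)\big(\F(u_k)-\F(u^*)\big)\quad\text{for }k\ge1 .
\]
\end{theorem}

\begin{proof}
We have $\dual{\A x}x^2\le\|\A x\|^2\|x\|^2$. The Cauchy--Schwarz inequality for $\A$ gives $\|\A x\|^2\le\delta_{\sup}\dual{\A x}x$. Hence
\begin{equation}\label{range}
\delta_{\inf}\le\alpha_k^{BB1}\le\alpha_k^{BB2}\le\delta_{\sup},\qquad
\|\mathcal G_k\|^2\ge2\delta_{\inf}\big(\F(u_k)-\F(u^*)\big).
\end{equation}
With $t:=\delta_{\inf}/\alpha_k\in[1/\kappa,1]$, the step decreases $\F$ by at least $(2t-\kappa t^2)\|\mathcal G_k\|^2/(2\delta_{\inf})$, and $2t-\kappa t^2\ge2-\kappa$.
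\end{proof}

The same computation shows that the constant choice $\alpha_k=\delta_{\sup}$, and hence also exact line search, converges linearly for every $\kappa$ and every norm. For the BB method the situation is different.

\begin{theorem}\label{main}
Let $X$ be an infinite-dimensional real Banach space which is isomorphic to a Hilbert space. The following are equivalent.
\begin{enumerate}
\item[(i)] The norm of $X$ is induced by an inner product.
\item[(ii)] For every problem \eqref{QP}, every sequence generated by Algorithm \ref{alg} reaches $u^*$ or converges to it R-linearly.
\item[(iii)] For every problem \eqref{QP}, every BB1 sequence is bounded.
\end{enumerate}
If (i) fails, then for every $\A_0\in\PP(X)$ and $\Lambda>1$ there are $\A\in\PP(X)$ with $\operatorname{rank}(\A-\A_0)\le10$, a number $\rho$ with $|\rho|>\Lambda$, and a BB1 sequence for $b=0$ such that
\begin{equation}\label{div}
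u_k\ne0\quad\text{and}\quad u_{k+5}=\rho\,u_k\qquad\text{for all }k\ge0 .
\end{equation}
\end{theorem}

We prepare the proof in three stages. First we reduce \eqref{div} to fifteen scalar equations. Then we reduce $X$ to two kinds of finite-dimensional model spaces. Finally we solve the equations in these models.

\subsubsection{Cycles}

Take five unit pairs $(x_k,f_k)$ and numbers $\alpha_k>0$, $\beta_k\ne0$, with indices $k=0,\dots,4$ read modulo five. Put
\[
\phi_k:=\alpha_kf_k-\beta_kf_{k+1},\qquad G_{kl}:=\dual{f_k}{x_l},\qquad
M_{kl}:=\dual{\phi_k}{x_l}=\alpha_kG_{kl}-\beta_kG_{k+1,l}.
\]

\begin{definition}
These data form a \emph{cycle} if the fifteen equations
\[
(\mathrm B_k)\quad M_{kk}=\alpha_{k+1},\qquad\qquad(\mathrm C_{kl})\quad M_{kl}=M_{lk}\quad(k<l)
\]
hold and $M$ is positive definite. Its \emph{multiplier} is $\rho:=\prod_k\beta_k/\alpha_k$. The cycle is \emph{regular} if it is the member $\theta=0$ of a continuous family of unit pairs and numbers, indexed by $\theta$ near $0\in\R^{15}$, for which the vector $\mathcal E(\theta)$ of the fifteen residuals is of class $C^1$ and $\mathcal E'(0)$ is invertible.
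\end{definition}

\begin{lemma}\label{fit}
Let $X$ have a cycle with multiplier $\rho$, and let $\A_0\in\PP(X)$. Then there are $\A\in\PP(X)$ with $\operatorname{rank}(\A-\A_0)\le10$ and a BB1 sequence for $b=0$ which satisfies \eqref{div}. The condition number of $\A$ is bounded in terms of $\max_k(\alpha_k+|\beta_k|)$, $\|M^{-1}\|$, and the constants $\delta_{\inf},\delta_{\sup}$ of $\A_0$.
\end{lemma}

\begin{proof}
Since $M$ is invertible, the $x_k$ form a basis of their span $V$. Define $B:V\to X'$ by $Bx_k=\phi_k$. Then $\dual{B\,\cdot}{\cdot}$ is an inner product on $V$. The conditions $\dual{Bv}{\Pi u}=\dual{Bv}{u}$ for all $v\in V$ define a bounded projection $\Pi$ of $X$ onto $V$. Set
\[
\dual{\A u}{w}:=\dual{B\Pi u}{\Pi w}+\dual{\A_0(u-\Pi u)}{w-\Pi w}.
\]
We have $\dual{Bv}v\ge\|v\|^2/(5\|M^{-1}\|)$, and $\|B\|$, $\|\Pi\|$ are bounded in terms of the stated quantities. Thus $\A\in\PP(X)$ with the asserted bound, and $\A x_k=\phi_k$. The difference $\A-\A_0$ vanishes on the common kernel of the ten functionals $\phi_k$, $\A_0x_k$.

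Put $c_0:=1$, $c_{k+1}:=c_k\beta_k/\alpha_k$, and $u_k:=c_k\A^{-1}f_k$ for all $k\ge0$. Then $c_kx_k$ is a gradient at $u_k$, and $u_{k+1}-u_k=-\alpha_k^{-1}c_kx_k$. Hence $\alpha^{BB1}_{k+1}=\dual{\A x_k}{x_k}=\alpha_{k+1}$. Since $c_{k+5}=\rho c_k$, we obtain \eqref{div}.
\end{proof}

\begin{lemma}\label{transfer}
Let a finite-dimensional normed space $W$ have a regular cycle. Let $\iota_n:W\to X_n$ be linear maps into normed spaces such that $\|\iota_nw\|\to\|w\|$ for every $w\in W$. Then $X_n$ has a cycle for all large $n$, and the data $\alpha_k,\beta_k,M$ of these cycles converge to those of the given one.
\end{lemma}

\begin{proof}
The seminorms $N_n:=\|\iota_n\cdot\|$ converge uniformly on bounded sets, so they are norms for large $n$. Identify $W'$ with $W$ by an auxiliary Euclidean structure. For a unit pair $(x,f)$ of $W$ put
\[
x^n:=\operatorname*{argmin}_{w\in W}\big\{N_n(w)^2+|w-x-f|^2\big\},\qquad f^n:=x+f-x^n .
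\]
The optimality condition says that $(x^n,f^n)$ is a dual pair for $N_n$. This pair depends continuously on $(x,f)$. For the limit norm the minimizer is $x$, so strong convexity gives $(x^n,f^n)\to(x,f)$ uniformly over all unit pairs.

Apply this to the family in the definition of regularity and normalize the pairs. We obtain continuous residuals $\mathcal E_n$ which converge to $\mathcal E$ uniformly near $0$. For small $s>0$, the map $\theta\mapsto\theta-\mathcal E'(0)^{-1}\mathcal E(\theta)$ sends the ball $|\theta|\le s$ into the ball of radius $s/2$. With $\mathcal E_n$ in place of $\mathcal E(\cdot)$ and $n$ large, it sends the first ball into itself. Brouwer's theorem therefore gives zeros $\theta_n\to0$ of $\mathcal E_n$. The remaining requirements on a cycle are open conditions. Finally, the Hahn--Banach theorem extends the five functionals from $\iota_nW$ to $X_n$ without changing their norms.
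\end{proof}

\subsubsection{Model Spaces}

Let $E:=\R^5$, with Euclidean inner product $(\cdot,\cdot)$ and norm $|\cdot|$. A \emph{model space} is a space $W=Y\oplus E$ of one of the following kinds.
\begin{itemize}
\item[I.] $Y=\R$ and $\|(y,z)\|=\Phi(y,|z|)$, where $\Phi$ is a non-Euclidean norm on $\R^2$ which is even in each variable.
\item[II.] $Y$ is a non-Euclidean normed plane and $\|(y,z)\|^2=\|y\|^2+|z|^2$.
\end{itemize}
Here non-Euclidean means not induced by any inner product.

We use two known results, see \cite{Mi,MS}. By Dvoretzky's theorem, for every infinite-dimensional Banach space $X_0$ and every $N$ there is a linear map $U:\R^N\to X_0$ with $|z|\le\|Uz\|\le2|z|$. By Milman's theorem, for all $j\in\mathbb N$ and $\eta>0$ there is $N$ with the following property: every $2$-Lipschitz real function on the unit sphere of $\R^N$ oscillates by at most $\eta$ on the unit sphere of some $j$-dimensional subspace. By iteration, this holds for any prescribed finite number of functions simultaneously.

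\begin{lemma}\label{model}
Let $X$ be an infinite-dimensional Banach space whose norm is not induced by an inner product. Then there are a model space $W$ and linear maps $\iota_n:W\to X$ with $\|\iota_nw\|\to\|w\|$ for every $w\in W$.
\end{lemma}

\begin{proof}
The parallelogram law fails on some plane $Y\subset X$. Let $X_0$ be a closed complement of $Y$, and let $\{y_i\}_i$ be dense in $Y$. The two results above give linear maps $U_n:E\to X_0$ with $|z|\le\|U_nz\|\le2|z|$ such that $\|y_i+U_nz\|$ oscillates by at most $1/n$ on $|z|=1$ for each $i\le n$. The norms $\|y+U_nz\|$ on $Y\oplus E$ are uniformly equivalent, so a subsequence converges to a norm $N(y,z)$. It depends on $z$ only through $|z|$, and $N(y,0)=\|y\|$. After rescaling $E$ we have $N(0,z)=|z|$.

If $N(y,z)^2=\|y\|^2+|z|^2$ throughout, we have a model of kind II. Otherwise this identity fails for some $\bar y\ne0$ and some $z$. We then restrict $N$ to $\R\bar y\oplus E$ and put $\Phi(t,r):=N(t\bar y,r\omega)$ with $|\omega|=1$. This norm is even in $r$, and hence in $t$. If it were Euclidean, evenness would force $\Phi(t,r)^2=t^2\|\bar y\|^2+r^2$, which is false. So we have a model of kind I.
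\end{proof}

In a model space, a triple $(y,p,\sigma)\in Y\times Y'\times(0,\infty)$ with $\dual py<1$ is called a \emph{type} if
\[
x=(y,z),\qquad f=(p,\sigma z)
\]
is a unit pair for every $z\in E$ with $\sigma|z|^2=1-\dual py$. For pairs of types $(y_k,p_k,\sigma_k)$ we have
\begin{equation}\label{GS}
G_{kl}=\dual{p_k}{y_l}+\sigma_kS_{kl},
\end{equation}
where $S_{kl}=(z_k,z_l)$. Conversely, let at most five types and a matrix $G$ with unit diagonal be given, and define $S$ by \eqref{GS}. Then $S$ is symmetric exactly if
\begin{equation}\label{comp}
\frac{G_{kl}}{\sigma_k}-\frac{G_{lk}}{\sigma_l}=d_{kl}:=\frac{\dual{p_k}{y_l}}{\sigma_k}-\frac{\dual{p_l}{y_k}}{\sigma_l}\qquad\text{for all }k<l .
\end{equation}
If $S$ is also positive definite, then $G$ is realized by unit pairs of these types, with the columns of $S^{1/2}$ as the vectors $z_k$. We can therefore work with smooth equations for matrices even if the norm is not smooth.

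\subsubsection{Construction of Cycles}

The following picture motivates the construction. Steps $1$ and $2$ are very long, and step $2$ throws the iterate far out in directions of high curvature. Steps $3$ and $4$ remove the resulting large gradient. In a Hilbert space, steps $2,3,4$ would have to form a closed triangle to leading order. For other norms the triangle can fail to close. The gap becomes a direction of low curvature and is much longer than the initial error.

In the limit of infinitely long steps we shall meet the eight equations
\begin{equation}\label{red}
\begin{gathered}
-\beta_2G_{32}=1,\qquad 1-\beta_3G_{43}=\alpha_4,\\
-\beta_2=G_{32}-\beta_3G_{42},\qquad-\beta_2G_{34}=\alpha_4G_{42},\qquad G_{34}-\beta_3=\alpha_4G_{43},\\
\beta_2v_3=1,\qquad-G_{23}=v_3-\beta_3v_4,\qquad-G_{24}=\alpha_4v_4 .
\end{gathered}
\end{equation}
They contain eleven unknowns, namely six off-diagonal entries of $G$ and $\alpha_4,\beta_2,\beta_3,v_3,v_4$. For $|\gamma|,|m|<1$ and $\zeta\in\R$ define
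\[
g:=\sqrt{1+\gamma m},\qquad a:=\frac{1-\gamma m}{1-\gamma^2},\qquad
T(\gamma,m,\zeta):=\begin{pmatrix}1&g-\gamma\zeta&\zeta\\ g&1&m\\ \frac m{ag}&\frac ma-\gamma&1\end{pmatrix},
\]
with rows and columns labelled $2,3,4$. Substitution shows that
\begin{equation}\label{sol}
G=T,\quad\alpha_4=a,\quad\beta_2=-1/g,\quad\beta_3=a\gamma,\quad v_3=-g,\quad v_4=-\zeta/a
\end{equation}
solves \eqref{red}, and that
\begin{equation}\label{ker}
T\,(g,-1,-\gamma)^\top=0 .
\end{equation}

\begin{definition}
Three types with indices $2,3,4$ and parameters $(\gamma,m,\zeta)$ with $\gamma\ne0$ form a \emph{triangle} if two conditions hold. First, the matrix $S$ defined by \eqref{GS} with $G=T$ is symmetric and positive definite. Second, the eleven equations \eqref{red}, \eqref{comp} have an invertible Jacobian at \eqref{sol}, the types being fixed.
\end{definition}

It suffices to find approximate thin triangles.

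\begin{lemma}\label{thin}
Let $H>0$ and $Z\in\R$. For small $\tau>0$, let unit pairs of types $(y_l,p_l,\sigma_l)$, $l=2,3,4$, be given, with $E$-components $z_l$ and matrix $\bar G_{kl}=\dual{f_k}{x_l}$, all depending on $\tau$. Assume that, as $\tau\to0$,
\begin{equation}\label{exp}
\begin{gathered}
\bar G_{32}=1-\tfrac H2\tau^2+o(\tau^2),\qquad\bar G_{23}=1-\big(\tfrac H2+Z\big)\tau^2+o(\tau^2),\\
(\bar G_{24},\bar G_{34},\bar G_{42},\bar G_{43})=\tau\,(Z,-H,-H,-1-H)+o(\tau).
\end{gathered}
\end{equation}
Assume further that $\sigma_2,\sigma_3\to\bar\sigma>0$ and $\sigma_4\to\hat\sigma>0$ with $Z(\bar\sigma-\hat\sigma)=0$, and that $z_3$, $(z_2-z_3)/\tau$, $z_4$ converge to linearly independent vectors. Then for small $\tau$ these types form a triangle with
\[
(\gamma,m,\zeta)=\tau(1,-H,Z)+o(\tau)\qquad\text{and}\qquad a>1 .
\]
\end{lemma}

\begin{proof}
Write $(\gamma,m,\zeta)=\tau(\gamma',m',\zeta')$. Since $\bar G$ satisfies \eqref{comp}, the matrix $T$ does so exactly if $(T-\bar G)_{kl}/\sigma_k-(T-\bar G)_{lk}/\sigma_l$ vanishes for $kl=23,24,34$. Divide these three expressions by $\tau^2,\tau,\tau$. As functions of $(\gamma',m',\zeta')$ they converge locally in $C^1$ to
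\[
\Big(\frac{Z-\gamma'\zeta'}{\bar\sigma},\quad\frac{\zeta'-Z}{\bar\sigma}-\frac{m'+H}{\hat\sigma},\quad\frac{m'+H}{\bar\sigma}-\frac{m'-\gamma'+1+H}{\hat\sigma}\Big).
\]
This map vanishes at $(1,-H,Z)$. Its Jacobian determinant there is
\[
\frac Z{\bar\sigma^2}\Big(\frac1{\bar\sigma}-\frac1{\hat\sigma}\Big)-\frac1{\bar\sigma\hat\sigma^2}=-\frac1{\bar\sigma\hat\sigma^2}\ne0 .
\]
For small $\tau$ we thus find zeros with invertible Jacobian which tend to $(1,-H,Z)$. At these zeros $a=1+(1+H)\tau^2+o(\tau^2)>1$.

The corresponding matrix $S$ has the same diagonal as the Gram matrix of the given $z_l$. It differs from that matrix by $o(\tau^2)$ in the entry $23$, and by $o(\tau)$ in the entries $24$ and $34$. After the change of basis to $z_3,(z_2-z_3)/\tau,z_4$, both matrices have the same positive definite limit. Hence $S$ is positive definite.

Finally, regard $\gamma=\beta_3/\alpha_4$, $m=G_{34}$, $\zeta=G_{24}$ as parameters in \eqref{red}. When they vanish, the system becomes
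\[
-\beta_2G_{32}=1,\quad-\beta_2=G_{32},\quad\alpha_4=1,\quad\alpha_4G_{42}=\alpha_4G_{43}=\alpha_4v_4=0,\quad\beta_2v_3=1,\quad-G_{23}=v_3 .
\]
Its Jacobian in the other eight unknowns is invertible at \eqref{sol}, and this persists for small parameters. Eliminating these unknowns by \eqref{sol} leaves the three equations treated above. So the full Jacobian is invertible.
\end{proof}

The next lemma completes a triangle to a cycle.

\begin{lemma}\label{close}
Let a triangle and a further type $(y_1,p_1,\sigma_1)$ be given in a model space $W$. Assume the following.
\begin{enumerate}
\item[(H1)] The matrix $S$ of the triangle stays positive definite when it is bordered by $S_{11}=(1-\dual{p_1}{y_1})/\sigma_1$ and $S_{1l}=S_{l1}=-\dual{p_l}{y_1}/\sigma_l$, $l=2,3,4$.
\item[(H2)] $\chi:=g\,d_{12}-d_{13}-\gamma\,d_{14}\ne0$.
\item[(H3)] $a\sigma_1\ne\sigma_3$. Moreover, either $\sigma_1\ne\sigma_4$, or $W$ is of kind II and $d_{14}\ne0$.
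\end{enumerate}
Then $W$ has regular cycles with multipliers of arbitrarily large modulus.
\end{lemma}

\begin{proof}
See Appendix \ref{app}.
\end{proof}

For a fixed triangle, (H1) holds as soon as $y_1$ is small enough and $S_{11}$ is bounded away from zero. We now verify the hypotheses for both kinds of model spaces. Fix a unit vector $\omega\in E$.

\begin{lemma}\label{kindII}
The hypotheses of Lemma \ref{close} can be satisfied in every model space of kind II.
\end{lemma}

\begin{proof}
Here the types are the triples $(y,p,1)$, where $(y,p)$ is a dual pair of $Y$ with $\|y\|<1$.

\emph{Step 1: three pairs in $Y$.} If $\dual p{\tilde y}=\dual{\tilde p}y$ held for all dual pairs $(y,p)$, $(\tilde y,\tilde p)$, this expression would define an inner product inducing the norm. Hence there are dual pairs $(\bar y_3,\bar p_3)$, $(\bar y_4,\bar p_4)$ with
\[
\bar d:=\dual{\bar p_3}{\bar y_4}-\dual{\bar p_4}{\bar y_3}>0 .
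\]
Suppose that $(\bar y_3+t\bar y_4,\bar p_3+t\bar p_4)$ were a dual pair for all small $t>0$. Then $\|\bar y_3+t\bar y_4\|^2$ would be the polynomial $\dual{\bar p_3+t\bar p_4}{\bar y_3+t\bar y_4}$. By the subgradient property its derivative would be $2\dual{\bar p_3+t\bar p_4}{\bar y_4}$, which forces $\bar d=0$. After multiplying the second pair by a suitable small $t$, we may therefore assume that $\bar d>\|\bar y_4\|^2$ and that the sum of the two pairs is not a dual pair.

The convex function $\frac12\|y\|^2-\dual{\bar p_3+\bar p_4}y$ is then not minimal at $\bar y_3+\bar y_4$, so it has a negative derivative there in some direction $\eta$. For $s>0$ put $\bar y_2:=\bar y_3+\bar y_4+s\eta$, and choose $\bar p_2$ such that $(\bar y_2,\bar p_2)$ is a dual pair. The right derivative of a convex function of one variable is right-continuous. Hence, for some $c>0$ and all small $s$,
\[
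\dual{\bar p_2-\bar p_3-\bar p_4}\eta\le-c .
\]

\emph{Step 2: the triangle.} For small $s$ there are linearly independent $w,w'\in\omega^\perp$ with
\[
|w|^2=\bar d-\|\bar y_4\|^2,\qquad(w,w')=-s\dual{\bar p_4}\eta,\qquad|w'|^2=-s\dual{\bar p_2-\bar p_3-\bar p_4}\eta .
\]
Indeed, the first number is a positive constant, the second is $O(s)$, and the third is at least $cs$. Fix such an $s$ and define
\[
\xi_2:=(\bar y_2,w+w'),\qquad\xi_3:=(\bar y_3,0),\qquad\xi_4:=(\bar y_4,w).
\]
Define $\varphi_l$ in the same way with $\bar p_l$ in place of $\bar y_l$. The $(\xi_l,\varphi_l)$ are dual pairs of $W$. After a common rescaling we have $\|\xi_4\|=1$, and the choice of $w,w'$ gives
\begin{equation}\label{relII}
\dual{\varphi_3}{\xi_4}-\dual{\varphi_4}{\xi_3}=1,\qquad
\dual{\varphi_4}{\xi_2-\xi_3-\xi_4}=\dual{\varphi_2-\varphi_3}{\xi_2-\xi_3-\xi_4}=0 .
\end{equation}
Define $H$, $Z$, and $\nu$ by
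\[
H:=\|\xi_2\|^2+\|\xi_3\|^2-2\dual{\varphi_3}{\xi_2},\quad H+Z:=\dual{\varphi_2-\varphi_3}{\xi_2-\xi_3},\quad\nu:=-H-\dual{\varphi_3}{\xi_4}.
\]
Both $H$ and $H+Z$ are at least $|w+w'|^2>0$. Put
\[
x_l:=\tau\xi_l+\sqrt{1-\tau^2\|\xi_l\|^2}\,(0,\omega)\quad(l=2,3),\qquad
x_4:=\sqrt{1-\tau^2\nu^2}\,\xi_4+\tau\nu\,(0,\omega),
\]
and define $f_l$ by the same formulas with $\varphi_l$ in place of $\xi_l$. These are unit pairs. Expanding the square roots and using \eqref{relII} gives \eqref{exp}. The vectors $z_3,(z_2-z_3)/\tau,z_4$ tend to $\omega,w+w',w$. Lemma \ref{thin} provides a triangle for small $\tau$. It satisfies $a>1$, $m\ne0$, and $T_{24}-T_{42}=(H+Z)\tau+o(\tau)\ne0$.

\emph{Step 3: the further type.} Fix this triangle and take $(y_1,p_1,\sigma_1):=(\mu y_2,\mu p_2,1)$ with $\mu>0$ so small that (H1) holds. Then $d_{1l}=\mu(T_{2l}-T_{l2})$. Hence $d_{14}\ne0$ and $\chi=\mu\gamma m/(ag)\ne0$. Together with $a>1$ this gives (H2) and (H3).
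\end{proof}

\begin{lemma}\label{kindI}
The hypotheses of Lemma \ref{close} can be satisfied in every model space of kind I.
\end{lemma}

\begin{proof}
\emph{Step 1: a Lipschitz curve of types.} For $t\in\R$ there is a unique decomposition
\[
(t,1)=(\tilde y,\tilde r)+(\tilde p,\tilde q)
\]
into a dual pair of $\Phi$, and it is Lipschitz continuous in $t$ \cite{Minty}. The first summand is the proximal point of $\frac12\Phi^2$. By symmetry, $\tilde y,\tilde p$ are odd and $\tilde r,\tilde q$ are even in $t$. Monotonicity, applied to this pair and its reflections, gives $\tilde p\tilde y\ge0$ and $\tilde q\tilde r\ge0$. Hence $\tilde r,\tilde q\in[0,1]$, and $\tilde y,\tilde p\ge0$ for $t\ge0$.

Dividing by $\Phi(\tilde y,\tilde r)>0$, we obtain a locally Lipschitz curve of unit pairs $((y,r),(p,q))$. We have $py+qr=1$. Moreover $qr=1$ at $t=0$, and $qr\to0$ as $t\to\infty$. Let $(-t^*,t^*)$, with $t^*\le\infty$, be the largest interval around $0$ on which $qr>0$. Then $qr\to0$ as $t\uparrow t^*$. On this interval, $(y,p,\sigma)$ with $\sigma:=q/r$ is a type, and its pairs have $|z|=r$.

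The pairing of two points of the curve is at most one and equals one on the diagonal. At each point of differentiability we therefore have
\begin{equation}\label{tang}
py'+qr'=0=p'y+q'r .
\end{equation}
Put $\Gamma:=(y,p/\sigma)$. From \eqref{tang} we get $\sigma'r^2=py'-p'y$, and hence
\begin{equation}\label{det}
\det(\Gamma,\Gamma')=-\sigma'/\sigma^2 .
\end{equation}
For $t>0$ we have $\Gamma(t)\ne0$. Thus $\sigma$ is constant on a subinterval of $(0,t^*)$ exactly if the direction of $\Gamma$ is constant there. This cannot happen on the whole interval. Otherwise $py\to1$ would give $p=\mu y$ with a constant $\mu>0$. Then $\mu y^2+\sigma r^2=1$ would hold on a full quadrant of the unit circle of $\Phi$, and $\Phi$ would be Euclidean.

\emph{Step 2: two mutually orthogonal pairs.} The number $d_{kl}$ in \eqref{comp} for the types at $t$ and $t_4$ is $d(t):=\det(\Gamma(t_4),\Gamma(t))$. We choose $t_3,t_4$ such that the curve is differentiable at $t_3$ and
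\begin{equation}\label{simple}
d(t_3)=0,\qquad d'(t_3)\ne0 .
\end{equation}

\emph{Case 1: $\sigma$ is not constant on any interval $[0,t_0]$, $t_0>0$.} There are arbitrarily small positive points of differentiability with $\sigma'\ne0$. Let $t_3=t_4$ be one with $py<qr$. Then \eqref{simple} follows from \eqref{det}.

\emph{Case 2: $\sigma$ is constant on some interval $[0,t_0]$.} On $[-t_0,t_0]$ the functions $\tilde r,\tilde q$ are constant, and $(\tilde y,\tilde p)$ is $t$ times a fixed nonzero vector. The normalizing factor is $(\tilde p\tilde y+\tilde q\tilde r)^{1/2}$. So the curve is smooth near $t_3:=0$, with $\Gamma(0)=0$ and $\Gamma'(0)\ne0$. Take a component of the nonempty open set $\{t\in(0,t^*):\sigma(t)\ne\sigma(0)\}$. By continuity $\sigma$ is not constant on it. Hence it contains a point $t_4$ at which $\Gamma(t_4)$ is not parallel to $\Gamma'(0)$. This gives \eqref{simple}.

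Let $(\bar x,\bar f)$ be the pair of the type at $t_3$ with $E$-component $r(t_3)\omega$. There is a pair $(x_4,f_4)$ of the type at $t_4$ such that $\dual{\bar f}{x_4}=0$ and $z_4$ is not parallel to $\omega$. Indeed, the cosine of the angle between $z_4$ and $\omega$ has to be $-py/(qr)\in(-1,0]$ in Case 1, and $0$ in Case 2. Since $d(t_3)=0$, relation \eqref{comp} also gives $\dual{f_4}{\bar x}=0$.

\emph{Step 3: tangent directions.} For $\theta=(s,w)\in\R\times\omega^\perp$ near $0$, let $(x(\theta),f(\theta))$ be the pair of the type at $t_3+s$ whose $E$-component points along $\omega+w$. This map is Lipschitz near $0$ and differentiable at $0$. Denote its derivative by $(\xi(\theta),\varphi(\theta))$. In this step $y,r,p,q$ are evaluated at $t_3$. By \eqref{tang} and the two orthogonality relations, there are numbers $c_1,c_2,\nu_1,\nu_2$ and a vector $0\ne n\in\omega^\perp$ with
\begin{align*}
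\xi(\theta)&=c_1s\,(q,-p\omega)+(0,rw),& x_4&=\nu_1(q,-p\omega)+(0,n),\\
\varphi(\theta)&=c_2s\,(r,-y\omega)+(0,qw),& f_4&=\nu_2(r,-y\omega)+(0,\sigma_4n).
\end{align*}
Here $\nu_1\nu_2+\sigma_4|n|^2=\dual{f_4}{x_4}=1$. Define
\begin{align*}
L_1(\theta)&:=\dual{f_4}{\xi(\theta)}=c_1\nu_2s+\sigma_4r\,(n,w),\\
L_2(\theta)&:=\dual{\varphi(\theta)}{x_4}=c_2\nu_1s+q\,(n,w),\\
Q(\theta)&:=\dual{\varphi(\theta)}{\xi(\theta)}=c_1c_2s^2+qr|w|^2 .
\end{align*}
Monotonicity gives $Q\ge0$. Differentiating \eqref{comp} yields $d'(t_3)=c_2\nu_1r/q-c_1\nu_2/\sigma_4$. Thus
\[
D:=\sigma_4rc_2\nu_1-qc_1\nu_2\ne0 .
\]
On the plane of points $\theta=(s,vn)$, the forms $L_1,L_2$ have determinant $-|n|^2D$, and
\[
L_1L_2-Q=-|n|^2\,(c_1s-r\nu_1v)(\sigma_4c_2s-q\nu_2v).
\]
The two linear factors have determinant $D$, so this quadratic form takes positive values. After scaling, we find a point $(s,vn)$ with $L_1=1$ and $L_2>Q\ge0$. Adding to $vn$ a vector $n'\perp\omega,n$ leaves $L_1,L_2$ unchanged and increases $Q$ by $qr|n'|^2$. We thus obtain $\Delta=(s,vn+n')$ with $n'\ne0$ and
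\[
L_1(\Delta)=1,\qquad L_2(\Delta)=Q(\Delta)=:H>0 .
\]
Since $L_1,L_2$ are independent, there is also $\theta_3$ with $L_1(\theta_3)=-1-H$ and $L_2(\theta_3)=-H$.

\emph{Step 4: the triangle.} For $\vartheta\in[0,1]$, let $(x^\vartheta,f^\vartheta)$ be the pair with parameter $\tau(\theta_3+\vartheta\Delta)$. Take $(x_3,f_3):=(x^0,f^0)$ and $(x_2,f_2):=(x^1,f^1)$. The values of $L_1,L_2$ give the second line of \eqref{exp} with $Z=0$.

For the first line, let a dot denote the derivative in $\vartheta$. We have $\dot x^\vartheta=O(\tau)$ and, as in \eqref{tang}, $\dual{f^\vartheta}{\dot x^\vartheta}=0$ almost everywhere. Also $f^\vartheta-f^0=\tau\vartheta\varphi(\Delta)+o(\tau)$ and $x^\vartheta-x^0=\tau\vartheta\xi(\Delta)+o(\tau)$ uniformly in $\vartheta$. Integration by parts gives
\[
1-\bar G_{32}=\int_0^1\dual{f^\vartheta-f^0}{\dot x^\vartheta}\,d\vartheta
=\tau\Big\langle\varphi(\Delta),\,x^1-\int_0^1x^\vartheta d\vartheta\Big\rangle+o(\tau^2)=\tfrac H2\tau^2+o(\tau^2).
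\]
Moreover $2-\bar G_{23}-\bar G_{32}=\dual{f_2-f_3}{x_2-x_3}=H\tau^2+o(\tau^2)$. This proves \eqref{exp}. The limits of $z_3$ and $z_4$ span the plane of $\omega$ and $n$, and the limit of $(z_2-z_3)/\tau$ has the component $r(t_3)n'\ne0$ orthogonal to it. Lemma \ref{thin} provides a triangle for small $\tau$, which we fix.

\emph{Step 5: the further type.} Take the type at a small $t_1>0$. Then (H1) holds. Put $(e_2,e_3,e_4):=(g,-1,-\gamma)$, $\eta:=\sum e_ly_l$, and $\pi:=\sum e_lp_l/\sigma_l$. By \eqref{ker} and \eqref{GS},
\[
0=\sum_{k,l}e_ke_l\frac{T_{kl}}{\sigma_k}=\pi\eta+\sum_{k,l}e_ke_lS_{kl},
\]
so $\pi\eta<0$. The numbers $y_1,p_1$ are nonnegative and not both zero. Hence $\chi=p_1\eta/\sigma_1-\pi y_1\ne0$, which is (H2).

In Case 1, $\sigma$ takes infinitely many values on every interval $(0,t_0)$, so $t_1$ can be chosen with $\sigma_1\notin\{\sigma_3/a,\sigma_4\}$. In Case 2 we have $\sigma_1=\sigma_3=\sigma(0)\ne\sigma_4$ for small $\tau$ and $t_1$, and $a>1$. In both cases (H3) holds.
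\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The implication (i)$\Rightarrow$(ii) is the theorem of Azmi and Kunisch \cite[Theorem 2]{AK}, and (ii)$\Rightarrow$(iii) is immediate. Suppose that (i) fails. Take $W$ and $\iota_n$ from Lemma \ref{model}. By Lemmas \ref{close}, \ref{kindII}, and \ref{kindI}, the space $W$ has a regular cycle with $|\rho|>\Lambda$. By Lemma \ref{transfer}, $X$ has a cycle with $|\rho|>\Lambda$. Lemma \ref{fit} gives the last assertion of the theorem, and in particular (iii) fails.
\end{proof}

\begin{remark}
Every nonzero multiple of the sequence \eqref{div} is again a BB1 sequence. Divergence therefore occurs from initial iterates arbitrarily close to $u^*=0$, and the local result \cite[Theorem 3]{AK} fails as well. If $X$ is strictly convex, \eqref{div} is the only BB1 sequence with its initial iterates. Otherwise the statement refers to an admissible choice of the gradients.
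\end{remark}

\begin{remark}
The proof gives no explicit bound for the condition number of $\A$ in terms of the norm, and by Theorem \ref{small} this number is at least two. We also do not claim that the divergent initial iterates form an open set.
\end{remark}

\subsection{The Case of a Nearly Euclidean Plane}

The assumption on the dimension cannot simply be deleted from Theorem \ref{main}. Identify the dual of $\R^2$ with $\R^2$. For a strictly convex norm, let $\mathcal R(f)$ be the vector which forms a dual pair with $f$.

\begin{theorem}\label{plane}
There is $\eta>0$ with the following property. Let $\R^2$ carry a strictly convex norm for which $N:=\mathcal R-I$ is $\eta$-Lipschitz in the Euclidean metric. Then, for every problem \eqref{QP}, Algorithm \ref{alg} reaches $u^*$ or converges to it R-linearly.
\end{theorem}

\begin{proof}
All $O$-constants below are absolute. After a rotation and a scaling of $\F$ we have $\A=\operatorname{diag}(1,K)$ with $K\ge1$. From $\|\mathcal Rf\|^2=(f,\mathcal Rf)$ we get $\delta_{\inf}=1+O(\eta)$ and $\delta_{\sup}=K(1+O(\eta))$. If $K\le3/2$, Theorem \ref{small} applies. Let $K>3/2$. By the intermediate value theorem, the equations
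\[
\mu+N_1(\mu,1)=\mu K\big(1+N_2(\mu,1)\big),\qquad K\big(\nu+N_2(1,\nu)\big)=\nu\big(1+N_1(1,\nu)\big)
\]
have solutions $\mu=O(\eta/K)$ and $\nu=O(\eta)$. Put $\ell_1(f):=f^1-\mu f^2$ and $\ell_2(f):=f^2-\nu f^1$. The two equations say that $\A\mathcal R$ preserves the kernels of $\ell_1$ and $\ell_2$. The functions $\ell_1\circ\A\mathcal R-\ell_1$ and $K^{-1}\ell_2\circ\A\mathcal R-\ell_2$ thus vanish on the respective kernels, and they are $O(\eta)$-Lipschitz. For $\psi_k:=\F'(u_k)$ it follows that
\[
\ell_1(\psi_{k+1})=\Big(1-\frac{1+O(\eta)}{\alpha_k}\Big)\ell_1(\psi_k),\qquad
\ell_2(\psi_{k+1})=\Big(1-\frac{K(1+O(\eta))}{\alpha_k}\Big)\ell_2(\psi_k).
\]
By \eqref{range}, $\ell_1(\psi_k)$ tends to zero geometrically, and the second factor has modulus at most $2K$. Let $k\ge2$. If $|\ell_2(\psi_{k-1})|\ge2|\ell_1(\psi_{k-1})|$, then $\alpha_k\ge\alpha_k^{BB1}\ge(\frac45-O(\eta))K$, and the second factor has modulus at most $\frac12$. In every case,
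\[
|\ell_2(\psi_{k+1})|\le\tfrac12|\ell_2(\psi_k)|+8K^2|\ell_1(\psi_{k-1})| .
\]
Hence $\ell_2(\psi_k)\to0$ R-linearly as well.
\end{proof}

The hypothesis holds, for instance, for the non-Euclidean plane with dual norm $(|f|^2+\vartheta\|f\|_{\ell^4}^2)^{1/2}$ and small $\vartheta>0$.

\section{Discretized Problems}

Spaces such as $L^p$ with $p\ne2$ admit no uniformly positive quadratic form, but their finite-dimensional subspaces do. Let $\{X^h\}_{h>0}$ be finite-dimensional subspaces of a Banach space $X$ such that
\begin{equation}\label{approx}
\lim_{h\downarrow0}\operatorname{dist}(u,X^h)=0\qquad\text{for every }u\in X .
\end{equation}
We equip $X^h$ with the norm of $X$, and form the gradients and step-sizes of Algorithm \ref{alg} in $X^h$.

\begin{theorem}\label{disc}
Let $X$ be an infinite-dimensional real Banach space whose norm is not induced by an inner product. Assume \eqref{approx}, and let $\Lambda>1$. Then for all sufficiently small $h$ there are $\A^h\in\PP(X^h)$ and a BB1 sequence in $X^h$, with $b=0$, which satisfies \eqref{div} with a multiplier of modulus greater than $\Lambda$. If $X$ is isomorphic to a Hilbert space, the condition numbers of $\A^h$ can be kept bounded as $h\downarrow0$.
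\end{theorem}

\begin{proof}
Take $W$ and $\iota_n$ from Lemma \ref{model}. By \eqref{approx}, applied to the image of a basis of $W$, each $\iota_n$ is within $1/n$ of a linear map $W\to X^h$ for all small $h$. Letting $n=n(h)\to\infty$ slowly, we obtain maps $\iota^h:W\to X^h$ with $\|\iota^hw\|\to\|w\|$.

By Lemmas \ref{close}, \ref{kindII}, and \ref{kindI}, $W$ has a regular cycle with $|\rho|>\Lambda$. Lemma \ref{transfer}, whose proof applies unchanged to the index $h\downarrow0$, gives cycles in $X^h$ with convergent data. Now apply Lemma \ref{fit} with any element of $\PP(X^h)$. For the last assertion, use the restrictions of one fixed $\A_0\in\PP(X)$.
\end{proof}

\section{Application to Function Spaces}

All norms in this section are strictly convex, so no choice of gradients is involved.

\begin{example}[Finitely many actuators]
Let $X=L^2(0,T;\R^m)$ with $m\ge2$, where $\R^m$ carries the $\ell^p$-norm and $1<p<\infty$. By Theorem \ref{main}, the long rule converges for all problems \eqref{QP} on this control space if and only if $p=2$. For $p\ne2$, we may take the standard $L^2$ inner product as $\A_0$. The Hessian of the divergent example is then a finite-rank perturbation of the identity.
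\end{example}

\begin{example}[A small smooth perturbation]
Let $\Omega\subset\R^n$, $n\le4$, be a bounded domain, and equip $H_0^1(\Omega)$ with
\[
\|u\|^2=\|\nabla u\|_{L^2}^2+\vartheta\|u\|_{L^4}^2,\qquad\vartheta>0 .
\]
This norm is infinitely differentiable away from the origin. Its duality mapping differs from $-\Delta$ by a map with Lipschitz constant $O(\vartheta)$. Two nonzero functions with disjoint supports violate the parallelogram law. Hence Theorem \ref{main} gives a divergent example for every $\vartheta>0$, in contrast with Theorem \ref{plane}.
\end{example}

\begin{example}[Finite elements]
Let $X=L^p(\Omega)$ or $X=W_0^{1,p}(\Omega)$, with $1<p<\infty$ and $p\ne2$. Let $X^h$ be conforming finite element spaces satisfying \eqref{approx}. By Theorem \ref{disc}, on every sufficiently fine mesh there is a strictly convex quadratic function for which steepest descent in the norm of $X$, with the long BB rule, diverges from suitable initial iterates.
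\end{example}

\appendix
\section{Appendix: Proof of Lemma \ref{close}}\label{app}

Let $\varepsilon>0$ be small. The index $l$ ranges over $2,3,4$, and the types $1,2,3,4$ are fixed.

\paragraph{The unknowns.} We prescribe
\[
\alpha_2=\varepsilon^6,\qquad\alpha_3=1,\qquad\beta_1=\varepsilon^4,\qquad\beta_4=\operatorname{sign}(\gamma\chi)\,\varepsilon^7 .
\]
We start from the eleven unknowns of \eqref{red} and eliminate $G_{32},G_{42},G_{43}$ by \eqref{comp}. To the remaining eight we add $\alpha_0,\alpha_1,\beta_0,v_2,w_2,w_3$ and one of $w_4,\lambda$. If $\sigma_1\ne\sigma_4$, then $w_4$ is unknown and $\lambda=0$. Otherwise $W$ is of kind II, $\lambda$ is unknown, and $w_4=0$. This makes fifteen unknowns.

In both cases
\[
(y_0,p_0,\sigma_0):=\big((1+\varepsilon^4\lambda)y_1,\ (1+\varepsilon^4\lambda)p_1,\ \sigma_1\big)
\]
is a type for bounded $\lambda$ and small $\varepsilon$. It satisfies $d_{01}=0$ and $d_{0l}=(1+\varepsilon^4\lambda)d_{1l}$. We give $G$ a unit diagonal and set
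\[
G_{01}=G_{10}=c:=1-\varepsilon^6,\qquad(G_{21},G_{31},G_{41})=(\varepsilon^2v_2,\varepsilon^4v_3,\varepsilon^4v_4),\qquad
G_{l0}=G_{l1}+\varepsilon^4\sigma_lw_l .
\]
The other entries are determined by \eqref{comp}:
\[
G_{1l}=\sigma_1\big(d_{1l}+G_{l1}/\sigma_l\big),\qquad G_{0l}=G_{1l}+\varepsilon^4\sigma_1(w_l+\lambda d_{1l}).
\]

\paragraph{Solution of the equations.} The equations $(\mathrm B_4)$, $(\mathrm B_1)$, $(\mathrm B_0)$ form an invertible triangular system for $\alpha_0,\alpha_1,\beta_0$. Its solution is
\[
\alpha_0=\alpha_4-\beta_4G_{04},\qquad\alpha_1=\varepsilon^6(1+v_2),\qquad\beta_0=(\alpha_0-\alpha_1)/c=\alpha_0+O(\varepsilon^6).
\]
Substitute it into the other twelve equations. Divide $(\mathrm C_{1l})$ and $(\mathrm C_{0l})-(\mathrm C_{1l})$ by $\varepsilon^4$, and divide $(\mathrm C_{01})$ by $\varepsilon^6$. The resulting system is smooth up to $\varepsilon=0$, where it splits into three groups.

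First, $(\mathrm B_2)$, $(\mathrm B_3)$, $(\mathrm C_{23})$, $(\mathrm C_{24})$, $(\mathrm C_{34})$, $(\mathrm C_{12})$, $(\mathrm C_{13})$, $(\mathrm C_{14})$ become \eqref{red}, in this order. By the definition of a triangle, \eqref{sol} is a solution with invertible Jacobian in the first eight unknowns.

Second, $(\mathrm C_{01})$ reads $\beta_0(1-c^2)=\varepsilon^4G_{20}$. It becomes $v_2=2\alpha_4$.

Third, the differences $(\mathrm C_{0l})-(\mathrm C_{1l})$ become
\begin{align*}
\alpha_4\sigma_1(w_2+\lambda d_{12})+1&=-\beta_2\sigma_3w_3,\\
\alpha_4\sigma_1(w_3+\lambda d_{13})+G_{23}&=\sigma_3w_3-\beta_3\sigma_4w_4,\\
\alpha_4\sigma_1(w_4+\lambda d_{14})+G_{24}&=\alpha_4\sigma_4w_4 .
\end{align*}
At $\alpha_4=a$ this linear system is invertible by (H3). The last equation determines $w_4$ or $\lambda$, the second then determines $w_3$, and the first $w_2$.

The Jacobian at $\varepsilon=0$ is therefore block triangular and invertible. By the implicit function theorem, the fifteen equations have a solution for each small $\varepsilon>0$. Their Jacobian at this solution is invertible, and the solution converges as $\varepsilon\to0$. All $\alpha_k$ are positive and all $\beta_k$ are nonzero. Moreover,
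\[
\varepsilon|\rho|=\frac{\beta_0}{\alpha_0}\,\frac{|\beta_2\beta_3|}{(1+v_2)\alpha_4}\longrightarrow\frac{|\gamma|}{g(1+2a)}>0 ,
\]
so $|\rho|\to\infty$.

\paragraph{Realization by unit pairs.} The matrix $S$ defined by \eqref{GS} is symmetric by construction. Its block with indices $1,\dots,4$ converges to the matrix in (H1). Furthermore,
\[
S_{k0}-S_{k1}=O(\varepsilon^4)\quad(k=1,\dots,4),\qquad S_{00}-2S_{01}+S_{11}=2\varepsilon^6/\sigma_1+O(\varepsilon^8).
\]
Replace the basis vector with index $0$ by $\varepsilon^{-3}$ times its difference from the one with index $1$. In the new basis, $S$ converges to a positive definite block diagonal matrix. Hence $S$ is positive definite for each small $\varepsilon$, and it stays so when the unknowns vary slightly. The columns of $S^{1/2}$ give the continuous family of unit pairs required for regularity. In particular, the $x_k$ are linearly independent.

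\paragraph{Positivity of $M$.} At the solution, regard $M$ as a symmetric bilinear form on the span of the $x_k$, with $M(x_k,\cdot)=\phi_k$. Put
\[
\hat x:=x_0-x_1,\qquad e:=g_\varepsilon x_2-x_3-\gamma_\varepsilon x_4,\qquad
g_\varepsilon:=-1/\beta_2\to g,\qquad\gamma_\varepsilon:=\beta_3/\alpha_4\to\gamma .
\]
In $M(e,\cdot)$ the terms with $f_3$ and $f_4$ cancel, so that
\begin{equation}\label{Me}
M(e,\cdot)=g_\varepsilon\varepsilon^6f_2+\gamma_\varepsilon\beta_4f_0 .
\end{equation}
We have $\dual{f_0}{\hat x}=-\dual{f_1}{\hat x}=\varepsilon^6$ and $\dual{f_l}{\hat x}=O(\varepsilon^4)$. With \eqref{Me} and the definition of the $\phi_k$, this gives, for $j\in\{2,4\}$,
\begin{gather*}
M(x_j,x_1)=O(\varepsilon^4),\qquad M(x_j,\hat x)=O(\varepsilon^4),\qquad M(e,x_j)=O(\varepsilon^6),\\
M(x_1,\hat x)=O(\varepsilon^8),\qquad M(e,x_1)=O(\varepsilon^7),\qquad M(e,\hat x)=O(\varepsilon^{10}),\\
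M(x_1,x_1)=\varepsilon^6,\qquad M(\hat x,\hat x)=(\alpha_0+\beta_0)\varepsilon^6+O(\varepsilon^8).
\end{gather*}
By symmetry, $\alpha_1\dual{f_1}e-\varepsilon^4\dual{f_2}e=M(e,x_1)=O(\varepsilon^7)$. Hence $\dual{f_2}e=O(\varepsilon^2)$. Also $\dual{f_0}e\to\sigma_1\chi$. Thus \eqref{Me} and the sign of $\beta_4$ yield
\[
M(e,e)=\sigma_1|\gamma\chi|\,\varepsilon^7+o(\varepsilon^7).
\]
In the basis $x_2,\ x_4,\ \varepsilon^{-3}x_1,\ \varepsilon^{-3}\hat x,\ \varepsilon^{-7/2}e$, the matrix of $M$ therefore converges to
\[
\operatorname{diag}\left(\begin{pmatrix}1&m/g\\ m/g&a\end{pmatrix},\ 1,\ 2a,\ \sigma_1|\gamma\chi|\right).
\]
This limit is positive definite by (H2) and because $ag^2=(1-\gamma^2m^2)/(1-\gamma^2)\ge1>m^2$. So each small $\varepsilon$ gives a regular cycle, and the moduli of the multipliers tend to infinity. \qed

\end{document}
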